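\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dom}{\operatorname{D}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\title{On the inverse problem for the quadratic method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quadratic method is studied for trial spaces which exhaust only a closed
subspace of the domain of a self-adjoint operator with compact resolvent. If
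the subspace has codimension one and the operator is bounded below, the limit
of the second order spectra, counted with multiplicity, is shown to determine
the restricted operator up to unitary equivalence. Without the lower bound,
exactly one more real parameter is needed. If the operator is bounded below and
the subspace is a form core of codimension one, the eigenvalues which the
method misses are recovered from its non-real limit points, as decreasing
limits of weighted Fekete points. This covers the L-shaped membrane. In
codimension two such a recovery is impossible in general. It is also shown that
a single second order spectrum determines a continuous confining potential on a
half-line, and determines an even potential on a segment among even potentials.
\end{abstract}

\tableofcontents

\section{Introduction}

The Galerkin method and the quadratic method make different demands on their
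trial spaces. For a semi-bounded operator with compact resolvent, the former
converges once these spaces fill up the form domain. The latter calls for
approximation in the graph norm. The difference is met in practice. On an
L-shaped membrane, $C^1$ finite elements are dense in the form domain, but they
stay inside a closed subspace of codimension one of the operator domain,
however the mesh is refined. A similar loss occurs when a problem on the line
is truncated to a fixed interval. The conjugate pairs computed by the quadratic
method then converge to points off the real axis. We ask how much of the
operator survives in such a limit.

Second order spectra go back to Davies \cite{Da}. Their use for spectral
enclosure is due to Shargorodsky \cite{Sh1} and to Levitin and Shargorodsky
\cite{LS}. Rates of convergence to isolated eigenvalues were obtained by
Boulton and Strauss \cite{BS}, by Boulton and Hobiny \cite{BH} and, with the
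optimal exponent, by Strauss \cite{St}. These results require the
eigenfunctions to be approximated in the graph norm. Shargorodsky \cite{Sh2}
showed that parts of the essential spectrum can be missed. We know of no
earlier work in which the second order spectrum is the datum of an inverse
problem.

Throughout, $A$ is self-adjoint with compact resolvent, and $\cL$ is the closed
subspace of $\dom(A)$ which the trial spaces exhaust. In Section~\ref{sec2} we
identify the limit set as $\spec_2(A,\cL)$. When $\cL$ has codimension one, its
non-real points are the critical points of a Weyl function.

Section~\ref{sec3} solves the inverse problem in codimension one. The main
result is Corollary~\ref{main}. The set $\spec_2(A,\cL)$, with multiplicities,
and one number $\tau\geq0$ form a complete system of unitary invariants for the
restriction of $A$ to $\cL$, and we describe all their possible values. If $A$
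is bounded below then $\tau=0$, so that the second order spectrum alone is
enough. Nothing is assumed about the growth of the eigenvalues.

In Section~\ref{sec4} we take $A$ bounded below and $\cL$ a form core of
codimension one. Theorem~\ref{recover} then returns every eigenvalue of $A$
from the limit set, by an explicit monotone procedure. Section~\ref{sec5}
concerns the Schr\"odinger operators considered in \cite{BH}. Classically, two
spectra are needed to determine a potential. We show that one second order
spectrum does so on a half-line. The same holds for even potentials on a
segment, although the codimension there is two. Section~\ref{sec6} treats
polygons with one re-entrant corner, and shows that in codimension two even the
lowest eigenvalue is not determined in general.

Our approach rests on the study of critical points through conformal metrics,
begun by Heins \cite{He}. He proved that a finite Blaschke product is
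determined, up to an automorphism of the disk, by its critical points, and that
these can be chosen freely. Semmler and Wegert \cite{SW} gave the electrostatic
form of this theorem, which we use in Lemma~\ref{finite}. Kraus \cite{Kr}
characterised infinite critical sets, and Kraus and Roth \cite{KR} studied the
extremal functions attached to them. Ivrii \cite{Iv1} classified the inner
functions whose derivative is in the Nevanlinna class. Within that class, the
function theory of Section~\ref{sec3} is covered by his theorem. We need no
such condition, and our proofs are independent of it. A parametrisation of
general inner functions by cyclic subspaces of a Bergman space is developed in
\cite{Iv2,Iv3}. It is not used here.

\subsubsection*{Notation}

The operator $A$ acts in a separable Hilbert space $\cH$, possibly of finite
dimension, and $\dom(A)$ carries the graph norm. We write $z=x+iy$, $\CC^+$ for
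the upper half-plane, $\BB(R,b)$ for the open disk of radius $R$ and centre
$b$, and $\kappa(z)=(z-i)/(z+i)$. Sets of points always carry finite
multiplicities, which are respected by the symbols $\subset$, $+$ and $-$. A
set is \emph{discrete} if it has no accumulation point in $\CC$.

Let $\cN$ be the class of non-constant holomorphic maps $\CC^+\to\CC^+$. Let
$\cM$ consist of those $f\in\cN$ which extend meromorphically to $\CC$ with
$f(\bar z)=\overline{f(z)}$. For $f\in\cN$, we denote by $Z_f$ the zero set of
$f'$ in $\CC^+$, and we put
\[
 \omega_f(z)=\log\frac{\Im f(z)}{y\,|f'(z)|},\qquad
 \tau_f=\liminf_{y\to\infty}\frac{\omega_f(iy)}{y}.
\]
By the Schwarz--Pick lemma, $\omega_f\geq0$. We write $f\sim g$ if
$g=\phi\circ f$ for an automorphism $\phi$ of $\CC^+$. This is equivalent to
$\omega_f=\omega_g$, since a holomorphic local isometry of the hyperbolic plane
extends to an automorphism.

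The poles of $f\in\cM$ are real and simple, and $f'>0$ at all other real
points. If $a\in\RR$ is not a pole, the Nevanlinna representation reads
\begin{equation}\label{nev}
 f(z)=f(a)+f'(a)\int\frac{\zeta}{1-\zeta t}\dd\mu(t),\qquad \zeta=z-a.
\end{equation}
Here $\mu$ is a probability measure. It has an atom at $(\lambda-a)^{-1}$ for
each pole $\lambda$, it has the mass $\lim_{y\to\infty}f(iy)/(iyf'(a))$ at $0$,
and it has no other mass.

\section{The quadratic method on a closed subspace}\label{sec2}

Let $\cL$ be a closed subspace of $\dom(A)$. We call $(A,\cL)$ a \emph{pair},
and $\dim\dom(A)/\cL$ its \emph{defect}. Two pairs $(A,\cL)$ and
$(\tilde A,\tilde\cL)$ are \emph{equivalent} if there is a unitary
$U:\cH\to\tilde\cH$ with $U\cL=\tilde\cL$ and $UAu=\tilde AUu$ for all
$u\in\cL$. As in finite dimension, $z\in\spec_2(A,\cL)$ means that some
non-zero $u\in\cL$ satisfies
\begin{equation}\label{form}
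 \langle(A-z)u,(A-\bar z)v\rangle=0\qquad\forall v\in\cL.
\end{equation}

We use the change of variables behind the mapping lemma of \cite{BS,BH}. Fix
$a\in\RR\setminus\spec(A)$ and put $\zeta=z-a$, $B=(A-a)^{-1}$ and
$\cG=(A-a)\cL$. Let $P$ be the orthogonal projection onto $\cG$. The form in
\eqref{form} becomes the compression of $C(z)=(I-\zeta B)^2$ to $\cG$. Hence
$\spec_2(A,\cL)$ is the set of points where
\[
 T(z)=PC(z)P+P^\perp=I-2\zeta PBP+\zeta^2PB^2P
\]
is not invertible. Since $T(z)-I$ is compact and $T(a)=I$, this set is
discrete, and its points have finite multiplicities in the sense of Gohberg and
Sigal \cite{GS}. These multiplicities are additive in direct sums and are
unchanged by invertible holomorphic factors. In particular they depend only on
the form in \eqref{form}, and equivalent pairs have the same second order
spectrum. For $\dim\cL<\infty$ they are the orders of the zeros of the
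determinant of the usual quadratic matrix polynomial.

\begin{lem}\label{limit}
Let $\cL_n\subset\cL$ be finite-dimensional, and suppose that
$\operatorname{dist}[u,\cL_n]\to0$ in the graph norm for every $u\in\cL$. Fix a
disk whose boundary misses $\spec_2(A,\cL)$. For large $n$, it contains the
same number of points of $\spec_2(A,\cL_n)$ as of $\spec_2(A,\cL)$.
\end{lem}
\begin{proof}
The projections $P_n$ onto $(A-a)\cL_n$ tend strongly to $P$. As $B$ is
compact, the corresponding functions $T_n$ tend to $T$ in norm, locally
uniformly. Apply the operator version of Rouch\'e's theorem \cite{GS}.
\end{proof}

For the rest of this section the defect is one. Let $e$ be a unit vector
spanning $\cG^\perp$. Let $\cH_1$ be the cyclic subspace of $B$ generated by
$e$, and let $\cH_0=\cH_1^\perp$. Then $A=A_1\oplus A_0$ accordingly, and
$\dom(A_0)\subset\cL$. With $\mu$ the spectral measure of $B$ at $e$, put
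\begin{equation}\label{weyl}
 e_z=(I-\zeta B)^{-1}e,\qquad
 m(z)=\zeta\langle e_z,e\rangle=\int\frac{\zeta}{1-\zeta t}\dd\mu(t).
\end{equation}
Then $m\in\cM$, $m(a)=0$ and $m'(a)=1$. The poles of $m$ are the eigenvalues of
$A_1$, which are simple.

For non-real $z$, the vector $e_z$ spans $((A-\bar z)\cL)^\perp$. Moreover
$\langle e_z,e_{\bar z}\rangle=m'(z)$ and $\|e_z\|^2=\Im m(z)/y$. Therefore
\begin{equation}\label{angle}
 \mathrm{e}^{-\omega_m(z)}=
 \frac{|\langle e_z,e_{\bar z}\rangle|}{\|e_z\|\,\|e_{\bar z}\|}
 \qquad\forall z\in\CC^+.
\end{equation}
The right side is the cosine of the angle between the two deficiency lines. So
$\omega_m$ and the number $\tau(A,\cL)=\tau_m$ depend only on the equivalence
class of the pair.

\begin{lem}\label{crit}
For a pair of defect one,
\[
 \spec_2(A,\cL)=Z_m+\overline{Z_m}+2\spec(A_0).
\]
\end{lem}
\begin{proof}
The decomposition $\cH_1\oplus\cH_0$ reduces $T$. On $\cH_0$ we have
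$T(z)=(I-\zeta B)^2$, which gives the last term. Now let $\cH=\cH_1$. If $z$ is
real and $T(z)g=0$, then $g\in\cG$ and $\|(I-\zeta B)g\|=0$. An eigenvector of
$B$ cannot be orthogonal to the cyclic vector $e$, so $g=0$. If $z$ is not
real, then $C=C(z)$ is invertible and $P^\perp C^{-1}P^\perp=m'(z)P^\perp$.
Hence
\[
 T\,(I+P^\perp CP)=CP+P^\perp=C\,(P+m'P^\perp)\,(I+PC^{-1}P^\perp).
\]
All the factors other than $T$ and $P+m'P^\perp$ are holomorphic and
invertible. So the multiplicity of $z$ is the order of vanishing of $m'$.
\end{proof}

The next lemma is a version of the classical fact that the Weyl function
determines a simple symmetric operator. We prove it because $\cL$ need not be
dense in $\cH$.

\begin{lem}\label{model}
Two pairs of defect one are equivalent if $m\sim\tilde m$ and
$\spec(A_0)=\spec(\tilde A_0)$. For every $f\in\cM$ and every discrete
$\Lambda\subset\RR$, there is a pair of defect one with $m\sim f$ and
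$\spec(A_0)=\Lambda$.
\end{lem}
\begin{proof}
By \eqref{angle} we may use the same $a$ for both pairs. The normalisation at
$a$ forces $\tilde m=m/(1-sm)$ for some $s\in\RR$. Let
$B_s=B+s\langle\cdot,e\rangle e$ on $\cH_1$. Then $e$ is cyclic for $B_s$, and
$(I-\zeta B_s)e_z=(1-sm(z))e$. Thus
$\zeta\langle(I-\zeta B_s)^{-1}e,e\rangle=\tilde m(z)$, so the spectral measure
of $B_s$ at $e$ is $\tilde\mu$. Hence there is a unitary
$U:\cH_1\to\tilde\cH_1$ with $Ue=\tilde e$ and $UB_s=\tilde BU$. Extend it by a
unitary which intertwines $A_0$ and $\tilde A_0$. Then $U\cG=\tilde\cG$, and
$UB=\tilde BU$ on $\cG$. Since $\cL=B\cG$, the pairs are equivalent.

For the second claim, choose $a\notin\Lambda$ which is not a pole of $f$, and
normalise $f$ so that $f(a)=0$ and $f'(a)=1$. If $\mu(\{0\})>0$ in \eqref{nev},
replace $f$ by $f/(1-f)$, which tends to $-1$ along the positive imaginary
axis. So we may assume $\mu(\{0\})=0$. Multiplication by $t$ in $L^2(\mu)$ is
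then a compact injective operator $B$. Take $A_1=a+B^{-1}$ with the subspace
$B\{1\}^\perp$, and add an operator $A_0$ with spectrum $\Lambda$, on its full
domain.
\end{proof}

\section{Spectral rigidity}\label{sec3}

We must decide to what extent $Z_f$ determines $f\in\cM$. The starting point is
Liouville's equation. For $f\in\cN$, differentiation gives
\begin{equation}\label{liou}
 y^2\Delta\omega_f=1-\mathrm{e}^{-2\omega_f}
 \qquad\text{in }\CC^+\setminus Z_f.
\end{equation}
Near a point $z_0\in Z_f$ of multiplicity $k$, the function
$\omega_f+k\log|z-z_0|$ is smooth. For $f\in\cM$, Taylor's formula (applied to
$-1/f$ near a pole) gives
\begin{equation}\label{schw}
 \omega_f(x+iy)=\tfrac13\{f,x\}\,y^2+O(y^4)\qquad\text{as }y\to0,
\end{equation}
locally uniformly in $x$. Here $\{f,x\}=f'''/f'-\frac32(f''/f')^2$ is the
Schwarzian derivative. So $\omega_f$ vanishes on $\RR$, and only its behaviour
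at infinity needs attention.

\begin{lem}\label{growth}
Let $f\in\cN$.
\begin{enumerate}
\item[(a)] The integral of $\omega_f$ over $\CC^+\cap\BB(R,0)$ is finite, and
it is $O(R^{7/2})$ as $R\to\infty$.
\item[(b)] $\tau_f<\infty$, and $\omega_f(Rz)/R\to\tau_f\,y$ in
$L^1_{\mathrm{loc}}(\CC^+)$ as $R\to\infty$.
\item[(c)] If $f\in\cM$ and its poles are bounded below, then $\tau_f=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $F=\kappa\circ f\circ\kappa^{-1}$ and $w=\kappa(z)$. Then
\[
 0\leq\omega_f(z)=\log\frac{1-|F(w)|^2}{(1-|w|^2)|F'(w)|}
 \leq\log\frac1{1-|w|^2}-\log|F'(w)|.
\]
The mean of $\log|F'|$ over $|w|=r$ increases with $r$. So for $r\geq1/2$ the
mean of $\omega_f$ is at most a constant plus $|\log(1-r^2)|$. Hence
$\omega_f\,(1-|w|^2)^{-1/2}$ is integrable over the unit disk. In the variable
$z$, this says that $\omega_f\,y^{-1/2}|z+i|^{-3}$ is integrable over $\CC^+$,
and (a) follows.

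(b) With $\Theta=\kappa\circ f$,
\[
 \omega_f=\log\frac{1-|\Theta|^2}{2y}-\log|\Theta'|.
\]
The Schwarz--Pick lemma gives $1\geq1-|\Theta|^2\geq c\,y|z+i|^{-2}$ for some
$c>0$. So the first term is $O(\log|z+i|)$ for $y\geq1$. The same lemma gives
$|\Theta'|\leq1/(2y)$, so $g(z)=\Theta'(z+i)$ is bounded by $1$ in $\CC^+$. We
use the standard facts on mean type \cite[Chapter~1]{dB}. The number
$\tau=-\limsup_{y\to\infty}y^{-1}\log|g(iy)|$ is finite and non-negative, we
have $g=\mathrm{e}^{i\tau z}g_0$ with $|g_0|\leq1$, and
\[
 \frac1r\int_0^\pi\log|g_0(r\mathrm{e}^{i\theta})|\,\sin\theta\dd\theta\to0
 \qquad\text{as }r\to\infty.
\]
Thus $\tau=\tau_f$. Since the integrand has one sign,
$R^{-1}\log|g_0(Rz)|\to0$ in $L^1_{\mathrm{loc}}(\CC^+)$, and (b) follows.

(c) Take $a$ below all the poles, so that $\mu$ in \eqref{nev} lives on
$[0,\infty)$. If $3\pi/4\leq\arg\zeta<\pi$, all the numbers $(1-\zeta t)^{-2}$
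lie in the closed first quadrant. Hence
\[
 |f'(z)|\geq\frac{f'(a)}{\sqrt2}\int\frac{\mathrm{d}\mu(t)}{|1-\zeta t|^2}
 =\frac{\Im f(z)}{\sqrt2\,y}.
\]
So $\omega_f$ is bounded in this sector, and (b) gives $\tau_f=0$.
\end{proof}

\begin{lem}\label{pl}
Let $v\geq0$ be subharmonic in $\CC^+$ and tend to $0$ at every real point.
Suppose that its integral over $\CC^+\cap\BB(R,0)$ is $O(R^{7/2})$, and that
$v(Rz)/R\to0$ in $L^1_{\mathrm{loc}}(\CC^+)$. Then $v=0$.
\end{lem}
\begin{proof}
Extended by zero, $v$ is subharmonic in $\CC$. The sub-mean inequality gives
$v(z)=O(|z|^{3/2})$ and $v(iy)=o(y)$. For $\varepsilon>0$, the function
$v-\varepsilon y$ is therefore bounded above on the boundary of each of the two
upper quadrants. As $3/2<2$, the Phragm\'en--Lindel\"of principle shows that it
is bounded above in both quadrants. It vanishes on $\RR$, so
$v\leq\varepsilon y$ in $\CC^+$. Let $\varepsilon\to0$.
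\end{proof}

\begin{thm}\label{compare}
Let $f\in\cM$ and $g\in\cN$. Let $b$ be a finite Blaschke product for $\CC^+$,
possibly constant, with zero set $Y$. If $Z_f\subset Z_g+Y$ and
$\tau_f\leq\tau_g$, then
\[
 \omega_f\leq\omega_g-\log|b|.
\]
In particular, if $f,g\in\cM$ satisfy $Z_f=Z_g$ and $\tau_f=\tau_g$, then
$f\sim g$.
\end{thm}
\begin{proof}
Let $h=\omega_f-\omega_g+\log|b|$. Near any $z_0\in\CC^+$, this is a smooth
function plus $k\log|z-z_0|$ for some $k\geq0$. So $v=\max\{h,0\}$ is
continuous, and $h$ is smooth on the open set where $h>0$. On that set
$\omega_f\geq\omega_g$, and \eqref{liou} gives
\[
 y^2\Delta h=\mathrm{e}^{-2\omega_g}-\mathrm{e}^{-2\omega_f}\geq0.
\]
Hence $v$ is subharmonic. Now
$v\leq\max\{\omega_f-\omega_g,0\}\leq\omega_f$. By \eqref{schw} and
Lemma~\ref{growth}(a) and (b), the hypotheses of Lemma~\ref{pl} hold. So $v=0$.
\end{proof}

We turn to existence. The finite case is due to Heins \cite{He}, and in the
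following form to Semmler and Wegert \cite{SW}. The proof is short, so we
include it.

\begin{lem}\label{finite}
Let $z_1,\dots,z_n\in\CC^+$. The function
\begin{equation}\label{fekete}
 W(x_1,\dots,x_n)=\frac{\prod_{j<l}(x_l-x_j)}{\prod_{j,k}|x_j-z_k|},
 \qquad x_1<\dots<x_n,
\end{equation}
has a unique maximiser, which depends continuously on the $z_k$. For this
maximiser there are $c_j>0$ such that $r(z)=z+\sum_jc_j/(x_j-z)$ satisfies
$Z_r=\{z_1,\dots,z_n\}$.
\end{lem}
\begin{proof}
Let $p(z)=\prod_k(z-z_k)(z-\bar z_k)$. Then $W$ is the determinant of the
matrix $[x_j^{l-1}p(x_j)^{-1/2}]_{j,l=1}^n$. The entries are bounded, and those
in row $j$ tend to $0$ as $|x_j|\to\infty$. So a maximiser exists. It satisfies
\[
 \sum_{l\neq j}\frac{2}{x_j-x_l}=\frac{p'(x_j)}{p(x_j)},\qquad j=1,\dots,n.
\]
These equations say that $p(z)/\prod_j(z-x_j)^2$ has no residues. As $p>0$ on
$\RR$, this quotient equals $1+\sum_jc_j(x_j-z)^{-2}$ with $c_j>0$, which is
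$r'$.

Two maximisers give $r\sim\tilde r$, by Lemma~\ref{growth}(c) and
Theorem~\ref{compare}. Both functions fix $\infty$, so they differ by an affine
map and have the same poles. Continuity follows from uniqueness, because the
maximisers stay in a compact set when the $z_k$ do.
\end{proof}

Call a discrete set $Z\subset\CC^+$ \emph{admissible} if $\kappa(Z)$ is the
zero set of a holomorphic function $G\not\equiv0$ on the unit disk such that
$|G(w)|^2(1-|w|^2)$ is integrable. This holds, for instance, if
$\sum_{z\in Z}\Im z/(1+|z|^2)<\infty$. By a theorem of Kraus
\cite[Theorem~1.1]{Kr}, a discrete set is admissible if and only if it equals
$Z_g$ for some $g\in\cN$.

We also need the reflection principle of Kraus, Roth and Ruscheweyh
\cite[Theorem~1.1]{KRR}. If $F$ is a holomorphic self-map of the unit disk, and
$|F'|/(1-|F|^2)\to\infty$ at every point of an open arc of the circle, then $F$
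extends holomorphically across the arc, with $|F|=1$ on it. Consequently, a
function $f\in\cN$ belongs to $\cM$ if $\omega_f$ is bounded near each real
point.

\begin{thm}\label{exist}
For every admissible $Z$ and every $\tau\geq0$, there is $f\in\cM$ with $Z_f=Z$
and $\tau_f=\tau$.
\end{thm}
\begin{proof}
Choose $g\in\cN$ with $Z_g=Z$. Let $Z_n$ consist of the first $n$ points of
$Z$, or of all of them if there are fewer. Let $r_n$ be the function given by
Lemma~\ref{finite} for $Z_n$, with $r_n(z)=z$ if $Z$ is empty. By
Theorem~\ref{compare}, $\omega_*=\sup_n\omega_{r_n}\leq\omega_g$.

We first show that
\begin{equation}\label{zero}
 \omega_*(Rz)/R\to0\qquad\text{in }L^1_{\mathrm{loc}}(\CC^+).
\end{equation}
For $y>1$, let $h=\omega_{r_n}-\omega_g-\log y+\tau_g(y-1)$. Its logarithmic
singularities have positive coefficients, and away from them
\[
 y^2\Delta h=\mathrm{e}^{-2\omega_g}-\mathrm{e}^{-2\omega_{r_n}}+1\geq0.
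\]
So $h$ is subharmonic. Also $h\leq\tau_g(y-1)$ and
$h\leq\omega_{r_n}+|\omega_g-\tau_gy|$. By Lemma~\ref{growth}(b) and (c),
Lemma~\ref{pl} applies to $\max\{h(z+i),0\}$. Hence
$0\leq\omega_*\leq\omega_g-\tau_g(y-1)+\log y$ for $y>1$. Now \eqref{zero}
follows from Lemma~\ref{growth}(b).

Next, put $b_n=1$ if $\tau=0$. Otherwise put
\[
 b_n(z)=\left(\frac{2in-\tau z}{2in+\tau z}\right)^n.
\]
In both cases $b_n\to\mathrm{e}^{i\tau z}$ locally uniformly in $\CC$. Fix
$z_0\in\CC^+\setminus Z$. By Lemma~\ref{finite}, there is a rational
$f_n\in\cM$ with $f_n(z_0)=i$, whose critical set is the sum of $Z_n$ and the
zero set of $b_n$. Theorem~\ref{compare} gives
\begin{equation}\label{upper}
 \omega_{f_n}\leq\omega_*-\log|b_n|\leq\omega_g-\log|b_n|.
\end{equation}
A subsequence of $(f_n)$ converges locally uniformly in $\CC^+$ to some $f$. By
\eqref{upper} at $z_0$, we have $f'(z_0)\neq0$. Hence $f\in\cN$, and $Z_f=Z$ by
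Hurwitz's theorem.

Since $\omega_f\leq\omega_*+\tau y$, \eqref{zero} gives $\tau_f\leq\tau$. If
$\tau>0$, the critical set of the rational function
$\kappa^{-1}\circ b_n\in\cM$ is contained in that of $f_n$. So
Theorem~\ref{compare} also gives
\[
 \omega_f\geq\lim_{n\to\infty}\log\frac{1-|b_n|^2}{2y|b_n'|}
 =\log\frac{\sinh\tau y}{\tau y}.
\]
Therefore $\tau_f=\tau$.

Finally, let $x_0\in\RR$, and choose $\delta>0$ such that $\BB(2\delta,x_0)$
misses $Z$. For large $n$, the function $\omega_{f_n}$, extended by zero, is
subharmonic in this disk, by \eqref{liou} and \eqref{schw}. Its integral over
the disk is bounded in $n$, by \eqref{upper} and Lemma~\ref{growth}(a). So
these functions are uniformly bounded in $\BB(\delta,x_0)$. Hence $\omega_f$ is
bounded near $x_0$, and $f\in\cM$.
\end{proof}

We can now solve the inverse problem in defect one.

\begin{col}\label{main}
The map
\[
 (A,\cL)\longmapsto\big(\spec_2(A,\cL),\ \tau(A,\cL)\big)
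\]
is a bijection from the equivalence classes of pairs of defect one onto the set
of all $(Z+\overline Z+2\Lambda,\ \tau)$, where $Z\subset\CC^+$ is admissible,
$\Lambda\subset\RR$ is discrete and $\tau\geq0$.

If $A$ is bounded below, then $\tau(A,\cL)=0$. Thus two pairs of defect one,
with both operators bounded below, are equivalent if and only if they have the
same second order spectrum, counted with multiplicity.
\end{col}
\begin{proof}
By Lemma~\ref{crit}, the map takes values in the stated set, and the data
determine $Z_m$, $\tau_m$ and $\spec(A_0)$. It is injective by
Theorem~\ref{compare} and Lemma~\ref{model}. It is onto by Theorem~\ref{exist}
and Lemma~\ref{model}. The second part follows from Lemma~\ref{growth}(c).
\end{proof}

The meaning of $\tau$ is seen in the example $A=-i\,\mathrm{d}/\mathrm{d}x$ on
$(0,\ell)$, with periodic conditions and $\cL=H^1_0(0,\ell)$. Here
\eqref{angle} gives $\mathrm{e}^{-\omega_m}=\ell y/\sinh\ell y$. The second
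order spectrum is empty, and $\tau$ is the length $\ell$.

\section{Recovery of the eigenvalues}\label{sec4}

Let $A$ be bounded below, and let $\cL$ be a \emph{form core}, that is, dense
in the form domain of $A$. Then $A$ is the Friedrichs extension of its
restriction to $\cL$. So, in defect one, Corollary~\ref{main} shows that
$\spec_2(A,\cL)$ determines $\spec(A)$. We now make this explicit. The link is
a form of Sturm's comparison theorem.

\begin{lem}\label{sturm}
Let $f,g\in\cM$ satisfy $\omega_g\leq\omega_f$ and $Z_g\neq Z_f$. Let
$J\subset\RR$ be an open interval, free of poles of $g$, such that $g(J)=\RR$.
Then $f$ has a pole in $J$.
\end{lem}
\begin{proof}
Suppose not. Then $h=f\circ(g|_J)^{-1}$ is smooth on $\RR$, with $h'>0$. By
\eqref{schw} and the chain rule,
\[
 \{h,g(x)\}\,g'(x)^2=\{f,x\}-\{g,x\}\geq0\qquad\forall x\in J.
\]
The function $\varphi=(h')^{-1/2}$ satisfies
$\varphi''=-\frac12\{h,\cdot\}\varphi\leq0$. A positive concave function on
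$\RR$ is constant. So $h$ is affine, and $Z_f=Z_g$, a contradiction.
\end{proof}

\begin{thm}\label{recover}
Let $A$ be bounded below, and let $\cL$ be a form core of defect one. Then
$\spec_2(A,\cL)$ has infinitely many points in $\CC^+$. List them, with
multiplicity and in any order, as $z_1,z_2,\dots$. Let
$x^{(n)}_1<\dots<x^{(n)}_n$ be the maximiser of \eqref{fekete} for
$z_1,\dots,z_n$. Then, for each $j$,
\[
 x_j^{(j)}>x_j^{(j+1)}>x_j^{(j+2)}>\cdots
 \qquad\text{and}\qquad \lambda_j=\lim_{n\to\infty}x_j^{(n)}\in\RR.
\]
The spectrum of $A$, with multiplicities, is the sum of
$\{\lambda_1<\lambda_2<\cdots\}$ and the set of real points of
$\spec_2(A,\cL)$, the latter taken with half their multiplicities.
\end{thm}
\begin{proof}
Let $\lambda_1<\lambda_2<\cdots$ denote the poles of $m$. By Lemma~\ref{crit},
the last statement holds for these numbers. We show that they are the stated
limits.

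Take $a<\min\spec(A)$. A vector $v$ in the form domain is orthogonal to $\cL$,
for the form of $A-a$, if and only if $v\perp\cG$. Since $\cL$ is a form core,
$e$ is not in the form domain. This means that $\int t^{-1}\dd\mu(t)=\infty$ in
\eqref{weyl}. By monotone convergence, $m(x)\to-\infty$ as $x\to-\infty$, so
\begin{equation}\label{onto}
 m\big((-\infty,\lambda_1)\big)=\RR.
\end{equation}
As $\mu(\{0\})=0$, it also follows that $m$ has infinitely many poles. If $Z_m$
were finite, then $m$ would be rational by Theorem~\ref{compare} and
Lemma~\ref{finite}. So $Z_m$ is infinite.

Let $r_n$ be the function of Lemma~\ref{finite} for $z_1,\dots,z_n$. By
Theorem~\ref{compare}, $\omega_{r_n}\leq\omega_{r_{n+1}}\leq\omega_m$. Put
$x_0^{(n)}=-\infty$. Then $r_n$ maps each of the $n$ intervals
$(x^{(n)}_{j-1},x^{(n)}_j)$ onto $\RR$. By Lemma~\ref{sturm}, each of them
contains a pole of $r_{n+1}$ and a pole of $m$. Hence
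\[
 \lambda_j<x_j^{(n+1)}<x_j^{(n)}\qquad\text{for }j\leq n.
\]
So the limits $\xi_j=\lim_nx_j^{(n)}$ exist, they are non-decreasing in $j$,
and $\xi_j\geq\lambda_j$.

Let $\mu_n$ be the measure of $r_n$ in \eqref{nev}. It is supported in
$[0,(\lambda_1-a)^{-1}]$. Along a subsequence, $\mu_n$ converges weakly to a
probability measure $\nu$. Since $x_j^{(n)}>\lambda_j\to\infty$, the measure
$\nu$ is carried by $0$ and the points $(\xi_j-a)^{-1}$. Along the same
subsequence,
\begin{equation}\label{conv}
 \frac{r_n(z)-r_n(a)}{r_n'(a)}\longrightarrow
 f(z)=\int\frac{\zeta}{1-\zeta t}\dd\nu(t)
\end{equation}
locally uniformly in $\CC^+$. Thus $f\in\cM$, and its poles are among the
$\xi_j$. Moreover $Z_f=Z_m$ by Hurwitz's theorem, and $\tau_f=\tau_m=0$ by
Lemma~\ref{growth}(c). So $f\sim m$, and the normalisation at $a$ gives
$f=m/(1-sm)$ for some real $s$. If $s\neq0$, then \eqref{onto} produces a pole
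of $f$ below $\lambda_1$, which is impossible. Hence $f=m$.

Therefore each $\lambda_j$ equals some $\xi_k$. If $\xi_l=\lambda_l$ for all
$l<j$, then $k\geq j$, and so $\lambda_j=\xi_k\geq\xi_j\geq\lambda_j$. By
induction, $\xi_j=\lambda_j$ for all $j$.
\end{proof}

By Lemma~\ref{limit} and the continuity in Lemma~\ref{finite}, each $x_j^{(n)}$
is itself a limit of numbers computed from finite-dimensional second order
spectra. So $\spec(A)$ is obtained from the output of the quadratic method by
two successive limits. We claim no rate for either of them.

The same points tell which sets arise from operators bounded below.

\begin{col}\label{semi}
Let $Z=\{z_1,z_2,\dots\}\subset\CC^+$ be infinite and discrete. There is a pair
of defect one, with $A$ bounded below and $\spec_2(A,\cL)\cap\CC^+=Z$, if and
only if $\inf_nx_1^{(n)}>-\infty$.
\end{col}
\begin{proof}
If the pair exists, then Theorem~\ref{compare} and Lemma~\ref{sturm} give a
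pole of $m$ below each $x_1^{(n)}$. Conversely, choose $a$ with
$x_1^{(n)}>a+1$ for all $n$. The measures $\mu_n$ live on $[0,1]$, and
\eqref{conv} again defines $f\in\cN$ with $Z_f=Z$. So $Z$ is admissible, and
there is $g\in\cM$ with $Z_g=Z$ and $\tau_g=0$. By Theorem~\ref{compare},
$\omega_{r_n}\leq\omega_g\leq\omega_f$. Letting $n\to\infty$ along the
subsequence gives $f\sim g$, so $f\in\cM$. As $f$ is finite and negative on
$(-\infty,a)$, neither $f$ nor $f/(1-f)$ has a pole there. Hence the
construction in Lemma~\ref{model}, with $\Lambda=\varnothing$, yields $A>a$.
\end{proof}

\section{Uniqueness for Schr\"odinger operators}\label{sec5}

As in \cite{BH}, let $H=-\mathrm{d}^2/\mathrm{d}x^2+V$ in $L^2(\RR)$, where $V$
is real and continuous, and $V(x)\to\infty$ as $|x|\to\infty$. For a closed
interval $J$, let $\cL_J$ consist of the functions in $\dom(H)$ which vanish
outside $J$. Their values and first derivatives vanish at the ends of $J$. In
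particular $\cL_{[-L,L]}=H^2_0(-L,L)$. This is the space exhausted by those
Hermite elements on $[-L,L]$ whose extension by zero lies in $\dom(H)$, when
the mesh is refined and $L$ is kept fixed.

The form in \eqref{form} is the same for $H$ and for the Dirichlet realisation
on $J$, so we may work with the latter. A tilde refers to a second potential
with the same properties. We use the Borg--Marchenko theorem \cite{Be}: the
Titchmarsh--Weyl function at a regular endpoint determines the potential on the
whole interval.

\begin{thm}\label{half}
Let $J=[0,\infty)$. If $\spec_2(H,\cL_J)=\spec_2(\tilde H,\tilde\cL_J)$, with
multiplicities, then $V=\tilde V$ on $J$.
\end{thm}
\begin{proof}
In the domain of the Dirichlet realisation, $\cL_J$ is given by $u'(0)=0$, so
the defect is one. Let $\psi(\cdot,z)\in L^2(J)$ solve $-\psi''+V\psi=z\psi$
with $\psi(0)=1$. It spans the same line as $e_z$. The Titchmarsh--Weyl
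function $M(z)=\psi'(0,z)$ satisfies
\[
 \frac{\mathrm{d}M}{\mathrm{d}z}=\int_J\psi^2\qquad\text{and}\qquad
 \Im M=y\int_J|\psi|^2.
\]
By \eqref{angle}, $\omega_M=\omega_m$. So Corollary~\ref{main} gives
$\tilde M=\phi\circ M$ for an automorphism $\phi$.

For large $\eta$, the number $-M(-\eta^2)$ is the minimum of
$\int_J(|u'|^2+(V+\eta^2)|u|^2)$ subject to $u(0)=1$. It therefore lies between
$(\eta^2+\min V)^{1/2}$ and $\eta_1\coth\eta_1$, where
$\eta_1=(\eta^2+\max_{[0,1]}V)^{1/2}$. Thus $M(-\eta^2)=-\eta+o(1)$, and
likewise for $\tilde M$. This forces $\phi$ to be the identity. Hence
$M=\tilde M$ and $V=\tilde V$ on $J$.
\end{proof}

On a segment the defect is two, and Corollary~\ref{main} does not apply. For an
even potential the problem splits by parity, but the data do not say which
point belongs to which parity. They nevertheless suffice. The next theorem
covers the harmonic and anharmonic oscillators of \cite{BH}.

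\begin{thm}\label{even}
Let $J=[-L,L]$, and let both $V$ and $\tilde V$ be even on $J$. If
$\spec_2(H,\cL_J)=\spec_2(\tilde H,\tilde\cL_J)$, with multiplicities, then
$V=\tilde V$ on $J$.
\end{thm}
\begin{proof}
Let $c$ and $s$ solve $-u''+Vu=zu$, with $c(0)=s'(0)=1$ and $c'(0)=s(0)=0$. A
dot will denote $\mathrm{d}/\mathrm{d}z$. Put
\[
 \alpha(z)=\int_0^Lc^2,\qquad\beta(z)=\int_0^Lcs,\qquad\gamma(z)=\int_0^Ls^2.
\]
The even and odd parts are pairs of defect one, with deficiency lines spanned
by $c$ and $s$ respectively. No eigenfunction lies in $\cL_J$, and
$\alpha,\gamma>0$ on $\RR$. So, by \eqref{angle} and Lemma~\ref{crit},
$\spec_2(H,\cL_J)$ is the zero set of $\alpha\gamma$.

Write $z=k^2$, $\eta=\Im k\geq0$ and $E=\mathrm{e}^{2\eta L}$. For $|k|\geq1$,
uniformly on $[0,L]$, we have the standard estimates
\[
 c=\cos kx+O(\mathrm{e}^{\eta x}/|k|),\qquad
 ks=\sin kx+O(\mathrm{e}^{\eta x}/|k|).
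\]
They give
\begin{equation}\label{asy}
\begin{aligned}
 4k\alpha&=2kL+\sin2kL+O\big(E/(1+\eta)\big),\\
 4k^3\gamma&=2kL-\sin2kL+O\big(E/(1+\eta)\big).
\end{aligned}
\end{equation}
For $z=-\eta^2\to-\infty$, they also give
\begin{equation}\label{neg}
 \Big(8\eta\alpha,\ 8\eta^2\beta,\ 8\eta^3\gamma,\ 4c(L)^2,\
 4\eta^2s(L)^2\Big)/E\longrightarrow(1,1,1,1,1).
\end{equation}
The functions $\alpha,\beta,\gamma,c(L),s(L)$ are entire of order at most
$1/2$, and they are bounded for $z\geq0$. Recall that an entire function of
order less than one which is $O(|z|^N)$ on $\RR$ is a polynomial of degree at
most $N$, by the Phragm\'en--Lindel\"of principle.

\emph{Step 1.} By Hadamard's theorem and \eqref{neg},
$\alpha\gamma=\tilde\alpha\tilde\gamma$. Let
\[
 \rho=\tilde\alpha/\alpha=\gamma/\tilde\gamma.
\]
A pole of $\rho$ is a common zero of $\alpha$ and $\tilde\gamma$. At such a
point, adding and subtracting in \eqref{asy} gives $k=O(E)$ and
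$\sin2kL=O(E/(1+\eta))$. If there were infinitely many poles, the first
relation would force $\eta\to\infty$ along them. Then $|\sin2kL|/E\to1/2$,
which contradicts the second. By symmetry, $\rho$ also has finitely many zeros.
By Hadamard's theorem and \eqref{neg}, $\rho$ is rational and $\rho(\infty)=1$.

\emph{Step 2.} Let $z=-\eta^2$ with $\eta$ large. Put $\sigma=c(L)/s(L)$ and
$\psi=c-\sigma s$, so that $\psi(0)=1$ and $\psi(L)=0$. By the maximum
principle,
\[
 0\leq\psi(x)\leq\exp\big(-x(\eta^2+\min V)^{1/2}\big)=O(\mathrm{e}^{-\eta x})
 \qquad\text{on }[0,L].
\]
Hence
\[
 \alpha-\sigma\beta=\int_0^L\psi c=O(1),\qquad
 \beta-\sigma\gamma=\int_0^L\psi s=O(1/\eta),
\]
and so
\[
 \alpha\gamma-\beta^2=\gamma(\alpha-\sigma\beta)-\beta(\beta-\sigma\gamma)
 =O(E/\eta^3).
\]
The same holds for $\tilde V$. Thus $\tilde\beta^2-\beta^2=O(E/\eta^3)$, and
\eqref{neg} gives $\tilde\beta-\beta=O(1/\eta)$. So $\tilde\beta-\beta$ is
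bounded on $\RR$ and tends to $0$ at $-\infty$. Therefore $\tilde\beta=\beta$.

It follows that $\sigma=\beta/\gamma+O(\eta^2/E)$ and
$\tilde\sigma=\rho\beta/\gamma+O(\eta^2/E)$. Consequently
\[
 w=\rho\,\tilde s(L)c(L)-\tilde c(L)s(L)=s(L)\tilde s(L)(\rho\sigma-\tilde\sigma)
\]
is bounded as $z\to-\infty$. It tends to $0$ as $z\to+\infty$. Multiplying by
the denominator of $\rho$, we conclude that $w$ is rational.

\emph{Step 3.} Let
\[
 Y=\begin{bmatrix}c(L)&s(L)\\c'(L)&s'(L)\end{bmatrix},\qquad
 X=\begin{bmatrix}\beta&\gamma\\-\alpha&-\beta\end{bmatrix},\qquad
 D=\begin{bmatrix}1&0\\0&\rho\end{bmatrix}.
\]
Variation of constants gives $\dot Y=YX$. By Steps 1 and 2, $\tilde XD=DX$.
Hence
\[
 \frac{\mathrm{d}}{\mathrm{d}z}\big(\tilde YDY^{-1}\big)=\tilde Y\dot DY^{-1}.
\]
The upper right entry of this identity is $\dot w=\dot\rho\,\tilde s(L)c(L)$.
Now $\dot w$ and $\dot\rho$ are rational, whereas $\tilde s(L)c(L)$ grows
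faster than any power as $z\to-\infty$. So $\dot\rho=\dot w=0$, and thus
$\rho=1$ and $w=0$. Hence $\sigma=\tilde\sigma$. As $-\sigma$ is the
Titchmarsh--Weyl function at $0$ for $[0,L]$, with a Dirichlet condition at
$L$, we obtain $V=\tilde V$.
\end{proof}

The use of an entire function like $w$ follows Bennewitz's proof of the
Borg--Marchenko theorem \cite{Be}. We do not know whether a general potential
on a segment is determined, up to reflection, by its second order spectrum.

\section{Examples}\label{sec6}

Let $\Omega\subset\RR^2$ be a bounded Lipschitz polygon with exactly one
interior angle $\theta>\pi$, such as the L-shaped domain. Let $A=-\Delta$ with
Dirichlet conditions, and let $\cL=H^2(\Omega)\cap H^1_0(\Omega)$. It is
classical that the graph norm is equivalent to the $H^2$ norm on $\cL$, and
that $\cL$ is closed in $\dom(A)$ with codimension one
\cite[Chapter~2]{Gr}. Since $\cL\supset C_c^\infty(\Omega)$, it is a form core.

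A piecewise polynomial function on a finite triangulation can belong to
$\dom(A)$ only if its gradient is continuous across the edges, and it then lies
in $\cL$. So no choice of mesh or of degree leads out of $\cL$. The same
obstruction is well known for hinged plates \cite{NS}. On the other hand, the
Argyris spaces on shape-regular meshes, with mesh size tending to zero,
approximate every element of $\cL$ in $H^2$; see \cite[\S1.6]{Gr} and
\cite{Ci}.

\begin{col}\label{polygon}
For this polygon, let $\cL_n\subset\cL$ be finite-dimensional spaces which
approximate every element of $\cL$ in $H^2(\Omega)$. Then $\spec_2(A,\cL_n)$
converges, in the sense of Lemma~\ref{limit}, to a set which has infinitely
many non-real points and which does not contain the lowest eigenvalue of $A$.
Nevertheless, this set determines all the eigenvalues of $A$, with their
multiplicities, through Theorem~\ref{recover}.
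\end{col}
\begin{proof}
In view of Lemma~\ref{limit} and Theorem~\ref{recover}, we only have to check
that the positive eigenfunction $\psi$ is not in $\cL$. Take polar coordinates
$(r,\varphi)$ at the corner, with $0<\varphi<\theta$, and let
$h=r^{\pi/\theta}\sin(\pi\varphi/\theta)$. By Hopf's lemma,
$\psi\geq\varepsilon h$ on a small arc $r=r_0$, for some $\varepsilon>0$. As
$\psi$ is superharmonic and $h$ is harmonic, the inequality persists for
$r<r_0$. But $\pi/\theta<1$, and functions in $H^2(\Omega)$ are H\"older
continuous with every exponent below $1$. So $\psi\notin H^2(\Omega)$.
\end{proof}

We finish by showing that the restriction on the defect cannot be dropped.

\begin{thm}\label{two}
There are two pairs of defect two, each formed by an operator bounded below and
a form core, which have the same second order spectrum, with multiplicities,
but different lowest eigenvalues.
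\end{thm}
\begin{proof}
Let $g(z)=-\sqrt z\cot\sqrt z$. Then $g\in\cM$, its poles are $j^2\pi^2$ for
$j\geq1$, and $\tau_g=0$. Also $g(x)\to-\infty$ as $x\to-\infty$, and
$\omega_g(iy)\to\log\sqrt2$ as $y\to\infty$. The set $Z_g$ is infinite, because
$g$ is not rational.

Let $F\subset Z_g$ be finite, and let $b$ be the Blaschke product with zero set
$F$. The set $Z_g-F$ is admissible, as we may divide the function $G$ by a
polynomial. Let $f\in\cM$ satisfy $Z_f=Z_g-F$ and $\tau_f=0$, with $f=g$ if $F$
is empty. By Theorem~\ref{compare},
\begin{equation}\label{both}
 \omega_g+\log|b|\leq\omega_f\leq\omega_g.
\end{equation}

Suppose $F\neq\varnothing$. By Lemma~\ref{sturm}, a pole of $g$ lies between
any two consecutive poles of $f$. So $f$ has at most one pole below $\pi^2$,
and the same is true of every function in its class. In particular $f$ is
monotone near $-\infty$. After composing with an automorphism, we may assume
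that $f(x)\to-\infty$ as $x\to-\infty$. Another application of
Lemma~\ref{sturm} shows that the first pole of $f$ exceeds $\pi^2$.

Now let $F$ be arbitrary, and take $a=0$ in \eqref{nev}. If $\mu(\{0\})>0$,
then $f'(iy)$ and $\Im f(iy)/y$ have the same positive limit, so
$\omega_f(iy)\to0$. This contradicts \eqref{both}. Hence $\mu(\{0\})=0$, and
the construction in Lemma~\ref{model} gives a pair $(A_F,\cL_F)$ of defect one,
where $\spec(A_F)$ is the set of poles of $f$. Since $f(x)\to-\infty$, we have
$\int t^{-1}\dd\mu(t)=\infty$. As in the proof of Theorem~\ref{recover}, this
means that $\cL_F$ is a form core.

Choose distinct $z_1,z_2\in Z_g$, and consider
\[
 A_\varnothing\oplus A_{\{z_1,z_2\}}\qquad\text{and}\qquad
 A_{\{z_1\}}\oplus A_{\{z_2\}},
\]
with the corresponding sums of subspaces. In both cases, the second order
spectrum consists of $2Z_g-\{z_1,z_2\}$ and its conjugate. The lowest
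eigenvalue is $\pi^2$ for the first operator, and it exceeds $\pi^2$ for the
second.
\end{proof}

\end{document}
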